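# Shared-Call Extrapolation Attains the Minimax Cost of Marginalizing Black-Box Binary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-rewarding reinforcement learning, the reward of a response depends on the group in which it is judged. Group-Marginalized Advantage Estimation (GMAE) averages out this dependence separately for each of $G$ responses. For a black-box rule, this takes order $G/\varepsilon^2$ calls to reach root-mean-square error $\varepsilon$. We determine how far that cost can be reduced for binary rewards, in the worst case over rules and policies. For small $\varepsilon$ and a sufficiently large pool of order $G/\varepsilon^2$ responses, the optimal number of calls is $\Theta(\varepsilon^{-2}\min\{G,\ln^2(1/\varepsilon)\})$. The squared logarithm is attained by a new estimator, **Shared-Call Extrapolation (SCE)**, and the lower bound covers all adaptive estimators. With fresh auxiliary responses for every call, the minimax squared error after $Q$ calls is $(1+o(1))\ln^2Q/(\pi^2Q)$ when $Q\to\infty$ and $\ln^2Q=o(G)$. For rules that output a pseudo-label, we prove the corresponding results with $\ln(e+Q/G)$ in place of $\ln Q$.

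## 1 Introduction

Self-rewarding reinforcement learning (RL) trains a language model on rewards computed from its own rollouts. An ensemble-based rule reads a group of $G$ responses, produces a reference, and scores each response against it. The reference may come from a vote (Zuo et al., 2026) or from a further model call that compares the responses (Wu et al., 2026).

Wang et al. (2026) observe that this makes the reward of a fixed response random. Their method, GMAE, places each response in $K$ contexts drawn from a shared pool and averages the results. With $G'$ auxiliary responses, their Theorem 1 gives squared error $O(1/K+G/(G+G'))$ for binary rewards.

This procedure shares rollouts, but it still evaluates the rule about $GK$ times. That is cheap for a vote and expensive for a model-based judge. The self-reflective version of GMAE avoids the expense by substituting one global ranking for the individual judgments, which in general changes the quantity being estimated. *We ask how many calls are needed to marginalize the rule itself.*

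One call scores every member of its group, so it is natural to put many of the $G$ responses in the same call. They then become each other's context, and repetition does not remove the resulting error. SCE varies the fraction of these responses across calls and extrapolates to fraction zero with signed weights.

Our main result is that SCE, or one-at-a-time evaluation when $G$ is small, is minimax optimal. The table gives the order of the number of calls needed for root-mean-square error $\varepsilon$. It assumes binary rewards, small $\varepsilon$, and $G'\ge CG/\varepsilon^2$ for a universal constant $C$.

| Estimator | General rules | Pseudo-label rules |
|---|---|---|
| GMAE | $G\varepsilon^{-2}$ | $G\varepsilon^{-2}$ |
| Best non-adaptive average of contexts | $\varepsilon^{-2}\min\{G,1/\varepsilon\}$ | $\varepsilon^{-2}\min\{G,1/\varepsilon\}$ |
| **Best possible** | $\varepsilon^{-2}\min\{G,\ln^2\frac1\varepsilon\}$ | $\varepsilon^{-2}\min\{G,\ln^2(e+\frac1{G\varepsilon^2})\}$ |

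For large pools we also find the leading constants outside a transition window. All results concern estimation error, and we make no claim about downstream training.

## 2 Preliminaries: Group Marginalization and Rule Calls

Fix a prompt and a policy $\pi$ on a countable response space. The pool consists of $G\ge2$ **main responses** $y_1,\dots,y_G$ and $G'\ge0$ **auxiliary responses**, all independent with law $\pi$. Write $m=G-1$.

**Self-Rewarding Rules.** A rule maps an unordered group of $G$ responses to a reference $\xi$ through a function $f$, and assigns rewards $\mathcal R(y\mid\xi)\in\{0,1\}$. We allow $f$ to use fresh randomness in each call. A **general rule** is any such pair $(f,\mathcal R)$. For a **pseudo-label rule**, $\xi$ is an answer and $\mathcal R(y\mid\xi)=\mathbb 1[\mathcal A(y)=\xi]$, where $\mathcal A$ extracts the answer of a response.

The group-marginalized reward of $y_i$ is Bernoulli with mean

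$$p_i=\mathbb E\big[\mathcal R\big(y_i\mid f(y_i,z_1,\dots,z_m)\big)\,\big|\,y_i\big],\qquad z_1,\dots,z_m\overset{\text{iid}}\sim\pi .$$

**Estimators and Risk.** An estimator sees the pool and knows $\mathcal R$. It makes at most $Q\ge1$ calls to $f$, each on $G$ pool members, and outputs $\hat p_1,\dots,\hat p_G$. Calls may be adaptive and randomized. The risk is

$$\frac1G\sum_{i=1}^G\mathbb E(\hat p_i-p_i)^2 ,$$

where the expectation includes the pool. For outputs in $[0,1]$, this is the mean squared total variation error of the reward distributions. Clipping to $[0,1]$ never increases it.

Let $\mathcal E$ be the infimum over estimators of the worst-case risk over policies and rules in the chosen class. To treat both classes together, set

$$\kappa=\begin{cases}1&\text{general rules},\\ G&\text{pseudo-label rules},\end{cases}\qquad L=\ln(e+Q/\kappa).$$

The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants.

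## 3 On the Limitation of Context Averaging

The most direct modification of GMAE is a better choice of contexts. An **averaging estimator** chooses groups $B_1,\dots,B_Q$, each of $G$ distinct pool positions, and weights $w_{iq}\ge0$. The choice may be random but is independent of the responses and of the outputs of $f$. The weights satisfy $\sum_qw_{iq}=1$ and vanish unless $i\in B_q$. The output is $\hat p_i=\sum_qw_{iq}r_{iq}$, where $r_{iq}$ is the reward of $y_i$ in call $q$.

GMAE is of this form, with $Q=G(K-1)+1$. If the label is a fair coin between two answers, its risk is exactly $1/(4K)$.

**Theorem 1 (Limit of Context Averaging).** *For either class of rules, the smallest worst-case risk of an averaging estimator is*

$$\asymp\ \min\Big\{\frac GQ,\ Q^{-2/3}\Big\}+\frac G{G+G'} .$$

To see the trade-off, suppose each call contains a fraction $\rho$ of the main responses. Each of them is scored $\rho Q$ times, which leaves variance $1/(\rho Q)$. The recurring companions add squared error $\rho^2$. The two terms balance at $Q^{-2/3}$. The proof is in Appendix D.

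## 4 SCE: Shared-Call Extrapolation

### 4.1 Core Algorithm

Give a group $G$ seats. Seat $j$ owns $y_j$ and $n=\lfloor G'/G\rfloor$ auxiliary responses. To *fill* the seat means to choose one of those auxiliary responses uniformly. If $G'\ge GQ$, we instead always fill with an unused auxiliary response and write $n=\infty$.

Fix a bandwidth $\omega>0$. The following steps are repeated independently for each call.

**Main Step I: Randomized Seating.** Draw $J\in\{0,1,\dots\}$ and set $\rho=\tanh^2w_J$, where

$$\Pr(J=j)=\frac8{\pi^2(2j+1)^2},\qquad w_j=\frac{(2j+1)\pi}{2\omega}. \tag{1}$$

Given $\rho$, draw independent $I_1,\dots,I_G\sim\mathrm{Bernoulli}(\rho)$. Put $y_j$ in seat $j$ if $I_j=1$, and fill the seat otherwise. Call $f$ to obtain $\xi$, and set $r_i=\mathcal R(y_i\mid\xi)$.

**Main Step II: Signed Aggregation.** Record

$$Z_i=\omega(-1)^J\frac{I_i}{\sqrt\rho}\Big(r_i-\frac12\Big). \tag{2}$$

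The estimate $\hat p_i$ is $\frac12$ plus the mean of $Z_i$ over the $Q$ calls.

### 4.2 Instantiating SCE with Pseudo-Label Rules

A pseudo-label can also score responses outside the group, and one member has a small average effect on its law. We therefore extrapolate only that effect. With probability $1/(1+\omega)$, fill all seats and record $Z_i=(1+\omega)(r_i-\frac12)$. Otherwise, perform Main Step I and record

$$Z_i=(1+\omega)(-1)^J\frac{I_i-\rho}{\sqrt{\rho(1-\rho)}}\Big(r_i-\frac12\Big). \tag{3}$$

**Theorem 2 (Error of SCE).** *Let $0<\beta<\pi/4$ and suppose $\gamma=\cos2\beta-n^{-1/2}>0$. For every $i$, estimator (2) on general rules and estimator (3) on pseudo-label rules satisfy*

$$\mathbb E(\hat p_i-p_i)^2\le\frac{(1+\omega)^2}{4Q}+\bigg(\frac1{2\sqrt n}+\frac{\sqrt{2/(\gamma\kappa)}}{\beta\sinh\beta\omega}\bigg)^2 .$$

The variance grows quadratically in $\omega$, while the extrapolation error decays exponentially. The proof is in Appendix A.

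## 5 Main Results

**Overall Comparison: The Optimal Rate.** The first result holds for all group sizes, pool sizes and call budgets.

**Theorem 3 (Minimax Risk).** *For either class of rules,*

$$\mathcal E\asymp\frac{\min\{G,L^2\}}Q+\frac G{G+G'} .$$

In terms of calls, the GMAE bound has first term $G/Q$. Thus its factor $G$ can be replaced by $\min\{G,L^2\}$ and by nothing of smaller order, at no extra cost in the pool term. The pool term is the usual rate for a U-statistic and is included for completeness.

**Refined Comparison: The Leading Constants.**

**Theorem 4 (Sharp Asymptotics).** *For either class, consider a sequence of parameters with $G'\ge GQ$ and $L\to\infty$.*

*(a) If $L^2=o(G)$, then $\displaystyle\mathcal E=(1+o(1))\frac{L^2}{\pi^2Q}$.*

*(b) If $L^2\ge5G$, then $\displaystyle\mathcal E=(1+o(1))\frac G{4Q}$.*

SCE attains (a). One-at-a-time evaluation attains (b), so at very high precision sharing calls does not improve even the constant. Both theorems are proved in Appendix C.

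## 6 Extended Analysis

### 6.1 Why Is the Logarithm Necessary? An Oscillating-Perturbation Argument

Perturb a rule so that the mean reward of a main response changes in proportion to $\Phi(\rho)$, where $\rho$ is the fraction of its companions that are main responses. The target changes in proportion to $\Phi(0)$. A call informs about $\rho G$ responses, so its information per main response is about $\rho\Phi(\rho)^2$.

An oscillating $\Phi$ can have $\Phi(0)=1$ and $\rho\Phi(\rho)^2\le\omega^{-2}$ for every $\rho$. No seating fraction then detects the change efficiently. Hiding the perturbation inside a random rule has a cost exponential in $\omega$, which permits $\omega\approx2L/\pi$. Appendix B makes this precise and proves the following.

**Theorem 5 (Lower Bound for Adaptive Estimators).** *Let $\omega\ge1$ and $W>0$. Put $\Gamma=1/G$ if $\omega^2\ge2G$, and $\Gamma=1/G+1/\omega^2$ otherwise. Then*

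$$\mathcal E\ge\frac{e^{-W}/4}{Q\Gamma+16\kappa e^{\pi\omega/2}/W}. \tag{4}$$

*In addition, $\mathcal E\gtrsim1/Q+G/(G+G')$. These bounds hold even for deterministic rules and a known policy, and with only two answers in the pseudo-label case.*

### 6.2 From Rewards to Advantages

Policy optimization uses the rewards only through the advantages

$$A_i(p)=\mathbb E\Big[\frac{v_i-\mu_v}{\sigma_v}\Big],\qquad v_j\sim\mathrm{Bernoulli}(p_j)\text{ independent}.$$

Here $\mu_v$ and $\sigma_v$ are the mean and standard deviation of $v_1,\dots,v_G$, and the ratio is zero when $\sigma_v=0$. These are the ideal GMAE advantages before calibration. Estimating them directly does not evade the bound.

**Corollary 6.** *Inequality (4) also holds for the minimax value of $\frac1G\sum_i\mathbb E(\hat A_i-A_i(p))^2$.*

### 6.3 Scope

The savings require large groups. The default setting of Wang et al. (2026), $G=G'=16$ and $K=10^4$, has $L^2>5G$, and the pool term dominates Theorem 3 there. The lower bounds on calls concern an unknown $f$ and do not apply to a known rule such as majority voting.

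In the setting of Theorem 4, we do not determine the constant when $L^2\asymp G$ and $L^2<5G$. There our bounds differ by a factor of at most $2+o(1)$.

## 7 Related Work

**Group-Dependent Rewards.** The target $p_i$ and the shared-pool estimator are due to Wang et al. (2026). Their estimator is an incomplete U-statistic (Hoeffding, 1948; Blom, 1976; Maurer, 2022), analyzed for one response at a time. The same target appears as the "own value" in the analysis of group-relative updates by Gao et al. (2026). Budgets for pairwise comparisons within a group are studied in arXiv:2612.48333. We consider a rule of order $G$ whose calls are shared among $G$ population targets.

**Sample Reuse and Extrapolation.** Using each evaluation for every player is the principle of maximum sample reuse in data valuation (Wang and Jia, 2023; Li and Yu, 2024), and the centered inclusion score in (3) is standard there. The closest guarantee we know is that of Li and Yu. It covers mixtures of inclusion probabilities $\rho$ that have a bounded density or integrate $1/(\rho(1-\rho))$. Our target is the excluded endpoint $\rho=0$. For an arbitrary utility, large coalitions reveal nothing about that endpoint. Sharing works here because main and auxiliary responses have the same law.

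Extrapolation in an inclusion probability is used for network experiments by Cortez, Eichhorn and Yu (2022). Matching estimators to lower bounds through bounded analytic functions is familiar from population recovery (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2020). The nodes and weights in (1) come from the Riesz–Boas interpolation formula (Boas, 1954). Our lower bound applies the van Trees method (Gill and Levit, 1995) to a prior modeled on mixed $p$-spin Gaussian fields.

## 8 Conclusion

We determined, up to universal constants, the worst-case error of marginalizing a black-box binary reward rule with a given pool and call budget. Non-adaptive averaging can reduce the overhead of GMAE from $G$ to $\min\{G,1/\varepsilon\}$. Signed extrapolation reduces it to $\min\{G,\ln^2(1/\varepsilon)\}$, and for general rules no adaptive estimator achieves a smaller order.

## AI Use Statement

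This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Error of Shared-Call Extrapolation

### A.1 Seating with a Complex Fraction

Let $\hat\pi_j$ be the empirical law of the auxiliary responses of seat $j$, with $\hat\pi_j=\pi$ if $n=\infty$. For $\rho\in\mathbb C$, define

$$\nu_j(\rho)=\rho\,\delta_{y_j}+(1-\rho)\hat\pi_j,\qquad s(\rho)=|\rho|^2+|1-\rho|^2/n .$$

We write $\|\cdot\|_2$ for the $L^2$ norm over the responses involved.

A bounded Hilbert-valued function $h$ of independent responses has a Hoeffding decomposition $h=\sum_Th_T$. The component $h_T$ depends only on the coordinates in $T$ and has mean zero in each of them. Moreover, $\sum_T\|h_T\|_2^2=\|h\|_2^2$.

**Lemma 7.** *The random variables $\int h_T\,d\bigotimes_j\nu_j(\rho)$ are orthogonal, with squared norms $s(\rho)^{|T|}\|h_T\|_2^2$. If $\nu_i$ is replaced by $\delta_{y_i}-\hat\pi_i$, those with $i\notin T$ vanish. The others remain orthogonal and have squared norms $(1+1/n)s(\rho)^{|T|-1}\|h_T\|_2^2$.*

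*Proof.* A seat outside $T$ contributes its total mass, which is $1$ for $\nu_j$ and $0$ for $\delta_{y_i}-\hat\pi_i$. Expand the seats in $T$ into point masses. If $n=\infty$, the part $\pi$ annihilates $h_T$.

Each resulting term evaluates some $h_T$ on a set of pool positions. Two distinct terms are orthogonal, because some position occurs in only one of them. The squared moduli of the coefficients in one seat sum to $s(\rho)$, or to $1+1/n$ in the modified seat. $\square$

Now let $\rho=\tanh^2w$ with $|\operatorname{Im}w|\le\beta$. The identities $|\cosh w|^2-|\sinh w|^2=\cos(2\operatorname{Im}w)$ and $1-\rho=\cosh^{-2}w$ give

$$1-|\rho|=\cos(2\operatorname{Im}w)\,|1-\rho| .$$

Hence $\sqrt{s(\rho)}\le|\rho|+|1-\rho|/\sqrt n\le1-\gamma|1-\rho|$. In particular,

$$|\rho|\le1,\qquad s(\rho)\le1-\gamma|1-\rho|. \tag{5}$$

### A.2 An Interpolation Formula

**Lemma 8.** *Let $u$ be an odd Hilbert-valued function, analytic near the strip $|\operatorname{Im}w|\le\beta$ and of norm at most $H$ on it. With $J$ and $w_j$ as in (1),*

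$$\big\|u'(0)-\omega\,\mathbb E_J[(-1)^Ju(w_J)]\big\|\le\frac H{\beta\sinh\beta\omega}.$$

*Proof.* Integrate $u(w)/(w^2\cos\omega w)$ around the rectangle with corners $\pm k\pi/\omega\pm\mathrm i\beta$, where $k$ is a positive integer. The residue at $0$ is $u'(0)$. The residues at $\pm w_j$ sum to

$$-\frac{2(-1)^ju(w_j)}{\omega w_j^2}=-\omega\Pr(J=j)(-1)^ju(w_j).$$

On the vertical sides $|\cos\omega w|\ge1$, so their contribution vanishes as $k\to\infty$. On the horizontal sides $|\cos\omega w|\ge\sinh\beta\omega$. The sum of all residues therefore has norm at most

$$\frac2{2\pi}\int_{\mathbb R}\frac{H\,dx}{(x^2+\beta^2)\sinh\beta\omega}=\frac H{\beta\sinh\beta\omega}.\qquad\square$$

### A.3 Proof of Theorem 2

Let $h(z_1,\dots,z_m)$ be the expected reward of $y_i$ with these companions, minus $\frac12$. Define the polynomial

$$\varphi(\rho)=\int h\,d\bigotimes_{j\ne i}\nu_j(\rho).$$

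Given $y_i$, we have $|h|\le\frac12$ and $h_\emptyset=p_i-\frac12$. Whenever $s(\rho)\le1$, Lemma 7 gives

$$\|\varphi(\rho)\|_2\le\tfrac12,\qquad\big\|\varphi(\rho)-(p_i-\tfrac12)\big\|_2^2\le s(\rho)/4. \tag{6}$$

Let $\mathcal F$ be generated by the pool if $n<\infty$, and by the main responses if $n=\infty$. The calls are i.i.d. given $\mathcal F$. Both estimators have $\mathbb EZ_i^2\le(1+\omega)^2/4$. Using (6) at $\rho=0$,

$$\mathbb E(\hat p_i-p_i)^2\le\frac{(1+\omega)^2}{4Q}+\Big(\frac1{2\sqrt n}+\big\|\mathbb E[Z_i\mid\mathcal F]-\varphi(0)\big\|_2\Big)^2. \tag{7}$$

**General rules.** Put $u(w)=\tanh w\cdot\varphi(\tanh^2w)$. Then $u'(0)=\varphi(0)$ and $\mathbb E[Z_i\mid\mathcal F]=\omega\mathbb E_J[(-1)^Ju(w_J)]$. By (5) and (6), Lemma 8 applies in $L^2$ with $H=\frac12\le\sqrt{2/\gamma}$. Substituting in (7) proves the claim.

**Pseudo-label rules.** Let $F$ map a group to the law of its label, viewed as a vector in $\ell^2$ of norm at most $1$. Let $D(\rho)$ be coordinate $\mathcal A(y_i)$ of

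$$\int F\,d\Big[(\delta_{y_i}-\hat\pi_i)\otimes\bigotimes_{j\ne i}\nu_j(\rho)\Big].$$

For $\rho\in[0,1]$, this is the change in the conditional mean of $r_i$ caused by seating $y_i$. Define

$$u(w)=\frac{\tanh w}{\cosh w}\,D(\tanh^2w),\qquad\text{so that }u'(0)=D(0).$$

When all seats are filled, $r_i-\frac12$ has conditional mean $\varphi(0)-D(0)$. Consequently,

$$\mathbb E[Z_i\mid\mathcal F]=\varphi(0)-u'(0)+\omega\,\mathbb E_J[(-1)^Ju(w_J)].$$

Any coordinate of a vector is bounded by its $\ell^2$ norm. On the strip, Lemma 7, the symmetry of $F$, and the inequality $ks^{k-1}\le1/(1-s)$ give

$$\|D(\rho)\|_2^2\le2\sum_{T\ni i}s^{|T|-1}\|F_T\|_2^2=\frac2G\sum_{T\neq\emptyset}|T|s^{|T|-1}\|F_T\|_2^2\le\frac2{G(1-s)},$$

where $s=s(\rho)$. By (5),

$$\|u(w)\|_2^2=|\rho|\,|1-\rho|\,\|D(\rho)\|_2^2\le\frac2{\gamma G}.$$

Lemma 8 and (7) finish the proof. $\square$

## B Lower Bound for Adaptive Estimators

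### B.1 The Perturbation Profile

**Lemma 9.** *For $\omega\ge1$ there are real numbers $c_0=1,c_1,\dots,c_m$ with $\|c\|_1\le4e^{\pi\omega/4}$ such that*

$$\phi(t)=\sum_{k=0}^mc_k\binom tk\Big/\binom mk\qquad\text{satisfies}\qquad\frac{t+1}G\,\phi(t)^2\le\Gamma\quad(t=0,\dots,m).$$

*Proof.* On the unit disc, let $w=\operatorname{artanh}x$ and define

$$U(x)=\frac{(1-x^2)\sin\omega w}\omega=\sum_{j\ge0}a_jx^{2j+1},\qquad\Phi(\rho)=\sum_{j\ge0}a_j\rho^j .$$

Here $a_0=1$ and $|\operatorname{Im}w|<\pi/4$. The derivative $U'=\cos\omega w-(2x/\omega)\sin\omega w$ is therefore bounded by $3e^{\pi\omega/4}$. Cauchy–Schwarz and Parseval give

$$\sum_j|a_j|\le\Big(\sum_j(2j+1)^{-2}\Big)^{1/2}\sup|U'|\le4e^{\pi\omega/4}.$$

For $0\le x<1$ we have $|U(x)|\le1/\omega$ and $|U(x)|\le(1-x^2)\operatorname{artanh}x\le x$. Since $U(x)=x\Phi(x^2)$, it follows that on $[0,1]$

$$|\Phi(\rho)|\le1,\qquad\rho\,\Phi(\rho)^2\le\omega^{-2}.$$

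Let $\alpha_{jk}$ be the probability that $j$ uniform draws from $\{1,\dots,m\}$ take exactly $k$ distinct values. The probability that all draws lie in a fixed $t$-set is

$$(t/m)^j=\sum_k\alpha_{jk}\binom tk\Big/\binom mk .$$

Set $c_k=\sum_ja_j\alpha_{jk}$. Then $c_0=1$, $\|c\|_1\le\sum_j|a_j|$, and $\phi(t)=\Phi(t/m)$.

The quantity $(t+1)\phi(t)^2/G$ equals $1/G$ at $t=0$. For $t\ge1$ it is at most $\omega^{-2}+\min\{1/G,\omega^{-2}\}$. Both values are at most $\Gamma$. $\square$

### B.2 Random Rules

Let $\pi$ be uniform on $\{1,\dots,M\}$. Fix $0<a<1$, and put

$$\psi(x)=\tfrac12(1+a\sin x),\qquad W_k=W|c_k|/\|c\|_1 .$$

All variables $g$ below are independent standard Gaussians, independent of the pool. The letter $B$ denotes a set of $G$ distinct responses. Groups with a repeated response receive a fixed reference.

**General rules.** For $y\in B$, define

$$X_y(B)=\sum_{T\subseteq B\setminus\{y\}}\Big(W_{|T|}\Big/\binom m{|T|}\Big)^{1/2}g_{y,T}.$$

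Given $g$, draw an independent bit of mean $\psi(X_y(B))$ for each pair $(y,B)$. Let $f(B)$ be the set of members whose bit is $1$, and let $\mathcal R(y\mid\xi)=\mathbb 1[y\in\xi]$.

**Pseudo-label rules.** Let $\mathcal A(y)=y\bmod2$, and define

$$X(B)=\sum_{\emptyset\ne T\subseteq B}\Big(W_{|T|-1}\Big/\binom G{|T|}\Big)^{1/2}g_T .$$

Given $g$, let the labels $f(B)$ be independent bits of mean $\psi(X(B))$.

The bits are drawn once, so each realized rule is deterministic. Each field value $X$ has law $N(0,W)$. The worst-case risk is at least the risk averaged over this prior.

**A smooth version of the target.** The *own coordinate* of $y$ is $g_{y,\emptyset}$ in the first construction and $g_{\{y\}}$ in the second. Given this coordinate, the reward of $y$ has the same mean $\tilde p(y)$ in every $B\ni y$. Its rewards in two groups that meet only in $y$ are conditionally independent.

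Two random contexts are disjoint, free of repeats, and avoid $y$ with probability $1-O_G(1/M)$. Expanding the square therefore gives, with $\tilde p_i=\tilde p(y_i)$,

$$\mathbb E(p_i-\tilde p_i)^2=O_G(1/M). \tag{8}$$

The pool has distinct members with probability tending to one as $M\to\infty$. It thus suffices to bound the error for $\tilde p_i$, uniformly over pools with distinct members, and then let $M\to\infty$.

### B.3 An Information Inequality

Fix such a pool and fix the estimator's random seed. We may assume that it never repeats a call or calls a group with a repeated member, since those outputs are already known. Each call then reveals new bits.

**Lemma 10.** *Let $v$ be a direction in the space of $g$, and let $\theta(g)$ be smooth and bounded, with bounded gradient. Every function $\hat\theta$ of the transcript satisfies*

$$\mathbb E(\hat\theta-\theta)^2\ge\frac{(\mathbb E\,\partial_v\theta)^2}{|v|^2+\mathbb E\sum_{\text{revealed bits}}(\partial_vX)^2},$$

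*where $X$ is the field value attached to the bit.*

*Proof.* The likelihood $\Lambda(g)$ of a possible transcript is the product of the Bernoulli probabilities of its bits. Put $S=\partial_v\ln\Lambda-\langle v,g\rangle$. Gaussian integration by parts, summed over the finitely many transcripts, gives

$$\mathbb E[(\hat\theta-\theta)S]=\mathbb E\,\partial_v\theta .$$

Given $g$, the contributions of successive bits to $\partial_v\ln\Lambda$ are martingale differences. Their conditional variances are

$$(\partial_vX)^2\frac{\psi'(X)^2}{\psi(X)(1-\psi(X))}=(\partial_vX)^2\frac{a^2\cos^2X}{1-a^2\sin^2X}\le(\partial_vX)^2 .$$

Their sum has mean zero given $g$, so it is orthogonal to $\langle v,g\rangle$. Hence $\mathbb ES^2$ is at most the stated denominator. Cauchy–Schwarz completes the proof. $\square$

### B.4 Proof of Theorem 5

Fix $i$. For each set $T$ of $k$ main responses other than $y_i$, consider the coordinate $g_{y_i,T}$, or $g_{T\cup\{y_i\}}$ in the pseudo-label case. Let $v^i$ move this coordinate so that its summand in the field changes at speed $c_k/\binom mk$. All other coordinates stay fixed. Terms with $c_k=0$ are omitted.

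In the two constructions, $|v^i|^2$ equals respectively

$$\sum_k\frac{c_k^2}{W_k}\qquad\text{and}\qquad\sum_k\frac G{k+1}\frac{c_k^2}{W_k}.$$

In both cases $|v^i|^2\le\kappa\|c\|_1^2/W\le16\kappa e^{\pi\omega/2}/W$.

Suppose call $q$ contains $t_q+1$ main responses. If $y_i$ is among them, one bit of the call has $\partial_{v^i}X=\phi(t_q)$, and any other bit has derivative zero. If $y_i$ is absent, all derivatives are zero. Since $c_0=1$,

$$|\mathbb E\,\partial_{v^i}\tilde p_i|=\mathbb E\psi'(X)=\tfrac a2e^{-W/2}.$$

Lemma 10 now gives

$$\mathbb E(\hat p_i-\tilde p_i)^2\ge\frac{a^2e^{-W}/4}{16\kappa e^{\pi\omega/2}/W+\mathbb E\sum_{q:\,y_i\in B_q}\phi(t_q)^2}. \tag{9}$$

For every transcript, Lemma 9 yields

$$\frac1G\sum_i\ \sum_{q:\,y_i\in B_q}\phi(t_q)^2=\sum_{q:\,t_q\ge0}\frac{t_q+1}G\,\phi(t_q)^2\le Q\Gamma .$$

Average (9) over $i$ and use the convexity of $x\mapsto1/x$. Then average over the pool and the seed. Letting $M\to\infty$ and then $a\to1$ proves (4).

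For the remaining bounds, use the pseudo-label construction with the field

$$X(B)=g_0+G^{-1/2}\sum_{y\in B}g_y .$$

Define $\tilde p_i$ by conditioning on $(g_0,g_{y_i})$. Equation (8) and Lemma 10 hold as before, and $X\sim N(0,2)$. We use two directions.

1. Move only $g_0$, at unit speed. This gives $\mathcal E\ge e^{-2}/(4(1+Q))$.
2. Also move $g_y$ at speed $-G^{-1/2}$ for every $y$ in the pool. Then $\partial_vX=0$ in every call, and

$$\mathcal E\ge\frac{e^{-2}(1-1/G)^2/4}{1+(G+G')/G}.$$

Pseudo-label rules are general rules, so both bounds hold for both classes. $\square$

### B.5 Proof of Corollary 6

The polynomial $A_i$ is affine in $p_i$. If $k$ of the other rewards equal $1$, changing $v_i$ from $0$ to $1$ raises the normalized advantage by

$$\sqrt{\frac{m-k}{k+1}}+\sqrt{\frac k{G-k}}\ge\frac{m-k}m+\frac km=1 .$$

Thus $\partial A_i/\partial p_i\ge1$, and this slope depends only on the $p_j$ with $j\ne i$.

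Under the priors of B.2, those $\tilde p_j$ are independent of the own coordinate of $y_i$ and are not moved by $v^i$. Hence

$$|\mathbb E\,\partial_{v^i}A_i(\tilde p)|\ge|\mathbb E\,\partial_{v^i}\tilde p_i| ,$$

and (9) holds with target $A_i(\tilde p)$. Since $A_i$ is Lipschitz on $[0,1]^G$, equation (8) transfers the bound to $A_i(p)$ as $M\to\infty$. $\square$

## C Minimax Rates and Constants

**One-at-a-time evaluation.** Let $n\ge1$. In each call, seat one uniformly chosen main response, fill the other seats, and record $Z_i=GI_i(r_i-\frac12)$. Then $\mathbb EZ_i^2=G/4$ and $\mathbb E[Z_i\mid\mathcal F]=\varphi(0)$. By (6),

$$\mathcal E\le\frac G{4Q}+\frac1{4n}. \tag{10}$$

**Tuning SCE.** Take $\omega=L/(2\beta)$ in Theorem 2. Since $L\ge1$, we have $\sinh^2(L/2)\ge e^L/11\ge Q/(11\kappa)$. Therefore

$$\mathcal E\le\frac{(1+L/(2\beta))^2}{4Q}+\frac1{2n}+\frac{44}{\gamma\beta^2Q}. \tag{11}$$

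**Tuning the lower bound.** For $L$ above a universal constant $L_0$, take $\omega=\frac2\pi(L-4\ln L)$ and $W=1/L$ in (4). Since $\kappa e^L\le2Q$,

$$\mathcal E\ge\frac{e^{-1/L}}{4Q\,(\Gamma+32L^{-3})}. \tag{12}$$

*Proof of Theorem 3.* If $n\ge4$, take $\beta=\pi/8$, so that $\gamma>1/5$. The upper bound follows from (10), (11) and $1/n\le3G/(G+G')$. If $n<4$, then $G/(G+G')>1/5$, and the constant estimate $\frac12$ suffices.

For $L\ge L_0$, inequality (12) gives $\mathcal E\gtrsim\min\{G,L^2\}/Q$. For $L<L_0$, the same bound follows from $\mathcal E\gtrsim1/Q$. Theorem 5 also supplies the pool term. $\square$

*Proof of Theorem 4.* Here $n=\infty$. Use (10), and use (11) with $\beta$ fixed and then $\beta\uparrow\pi/4$. Together with (12), this gives

$$\frac{1-o(1)}{1/G+\pi^2/(4L^2)}\le4Q\,\mathcal E\le(1+o(1))\min\Big\{G,\frac{4L^2}{\pi^2}\Big\}.$$

This proves (a), as well as the factor of two stated in Section 6.3.

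In (b), the choice of $\omega$ in (12) eventually satisfies $\omega^2\ge2G$, because $20/\pi^2>2$. Then $\Gamma=1/G$ and $L^{-3}=o(1/G)$, so (12) matches (10). $\square$

## D Limit of Context Averaging

*Proof of Theorem 1.* **Lower bound.** The pool term follows from Theorem 5. Let $B_q$ contain $t_q+1$ main positions, and set

$$\bar t=\frac1G\,\mathbb E\sum_{i,q}w_{iq}t_q .$$

Take $\pi$ uniform on $\{-1,1\}$ and $\mathcal A(y)=y$, so that $r_{iq}=(1+y_i\xi_q)/2$. We use two randomized pseudo-label rules.

Under the first rule, $\xi_q$ is a fresh fair sign. The risk is $R_1=\frac1{4G}\mathbb E\sum_{i,q}w_{iq}^2$. By Markov's inequality, the pairs $(i,q)$ with $i\in B_q$ and $t_q\le2\bar t$ carry expected weight at least $G/2$. There are at most $Q(1+2\bar t)$ such pairs. Cauchy–Schwarz gives

$$R_1\ge\frac G{16Q(1+2\bar t)} .$$

Under the second rule, $\xi_q$ has conditional mean $\sin(G^{-1/2}\sum_{j\in B_q}y_j)$, where $y_j$ is the response at pool position $j$. For distinct $i,j\in B_q$,

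$$\mathbb E[r_{iq}y_iy_j]=\tfrac12\sin(G^{-1/2})\cos^m(G^{-1/2})\ge\frac1{4\sqrt G}.$$

Here we used $\sin x\ge x\cos x$ and $(1-\frac1{2G})^G\ge\frac12$. The expectation is zero if $j\notin B_q$, and also $\mathbb E[p_iy_iy_j]=0$.

Correlate $\hat p_i-p_i$ with $y_i\sum_{j\le G,\,j\ne i}y_j$, which has norm $\sqrt m$. This gives

$$\|\hat p_i-p_i\|_2\ge\frac1{4G}\,\mathbb E\sum_qw_{iq}t_q .$$

The risk under the second rule is therefore $R_2\ge\bar t^{\,2}/(16G^2)$.

If $\bar t\le1$, then $R_1\gtrsim G/Q$. Otherwise, $\max\{R_1,R_2\}\ge(R_1^2R_2)^{1/3}\gtrsim Q^{-2/3}$.

**Upper bound.** If $n=0$, the pool term exceeds $\frac12$, and one call on the main group suffices. Otherwise, let $b=\lfloor Q^{1/3}\rfloor$ and run $b^2$ rounds of $b$ calls. In each round, assign every main response independently to a uniformly chosen call, and fill the remaining seats.

Given $\mathcal F$, the $b^2$ rewards of $y_i$ are i.i.d. with mean $\frac12+\varphi(1/b)$. By (6), their average has squared error at most

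$$\frac1{4b^2}+\frac{s(1/b)}4\lesssim Q^{-2/3}+\frac1n .$$

Finally, if $G/Q<Q^{-2/3}$, then $Q>G$. Giving each main response $\lfloor Q/G\rfloor$ calls of its own yields squared error $\lesssim G/Q+1/n$. $\square$
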